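# The Price of a Hard Deadline in Network-Coded Broadcast with Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many packets can be delivered to all of $N$ receivers within a hard deadline of $T$ slots. The channels have i.i.d. erasures with a fixed probability, feedback is perfect, the backlog is of order $T$, and coding coefficients are known to the receivers. No code delivers more packets than the slowest receiver hears, and we call the expected shortfall the *loss*. For $N$ polynomial in $T$, we show that network coding with an optimally adapted block size loses $T^{1/4+o(1)}$ packets. We then optimize over codes that need not use blocks. If $N=T^{\alpha+o(1)}$ with $\alpha>0$ not an integer, the minimum loss of scalar linear codes converges to exactly $\lfloor\alpha\rfloor$. In particular, the loss vanishes for $\alpha<1$, while for $\alpha>1$ no code, linear or not, has vanishing loss. The optimum is attained by a polynomial-time algorithm that does not need to know the erasure probability. We also find the order of the minimum loss for $T\ln^2T\le N\le\exp(T^{1/4})$. It is $\min\{\ln N/\ln T,\sqrt{\ln N}\}$ over all codes and $\sqrt{\ln N\,\ln(1+\ln N/\ln^2T)}$ over scalar linear codes.

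## I. Introduction

A real-time broadcast has a fixed amount of air time, and data decoded after that time has no value. Network coding (NC) [1] suits this setting because one transmission can repair different erasures at different receivers [2]. However, a receiver that is one equation short at the deadline may recover nothing from a coded block. The transmitter must therefore decide how much data to mix before it knows how much the channels will carry.

Yang, Sagduyu, Li and Zhang [3] isolated this tradeoff in a simple model, with $N$ erasure channels, perfect feedback, $T$ slots, and a unit reward for each packet that reaches every receiver. Since a dynamic program over the coding decisions in all slots is intractable, they considered successive blocks and optimized the block sizes. This leaves open what the best code achieves, and whether it can be approached efficiently.

Other work on deadlines and delay mostly concerns long-run rates. Blocks much longer than $\ln N$ approach the broadcast capacity [4]. Immediately decodable codes have been shown to be asymptotically throughput-optimal under sequential deadlines for up to three receivers [5]. Scheduling of coded flows with deadlines is studied in [6]. Feedback-driven coding windows reduce decoding delay while keeping the throughput high [7]–[9]. Finer asymptotics are known for two receivers when the message size is fixed in advance [10]. In the model of [3], the time is fixed and the amount decoded is random, as in variable-to-fixed channel coding [11]. We are not aware of an earlier result that determines the optimal throughput of this model to within a bounded number of packets.

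We measure a code by its expected shortfall, or loss, relative to the number of transmissions heard by the slowest receiver. Our results are for a fixed erasure probability, a backlog of order $T$, large $T$, and $2\le N\le\exp(T^{1/4})$. The contributions are as follows.

- We determine the optimal throughput of scalar linear codes up to $o(1)$ packets when $N=T^{\alpha+o(1)}$ and $\alpha>0$ is not an integer. The loss converges to $\lfloor\alpha\rfloor$, whatever the erasure probability. The best block size adaptation loses $T^{1/4+o(1)}$ packets in the same regime.

- We attain this optimum with a polynomial-time algorithm. It builds a *reserve* of packets that the slowest receiver has never heard and that every other receiver almost knows. In the last slots these packets are released one at a time, with no decoding risk. Learning the erasure probability does not change the limiting loss.

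- We prove converse bounds for arbitrary codes. Up to logarithmic factors in $N$, the loss can vanish exactly when there are fewer receivers than slots. For $N\ge T\ln^2T$ we obtain the order of the minimum loss, both over all codes and over scalar linear codes. Scalar codes are order-optimal in this range if and only if $\ln N=O(\ln^2T)$.

Several ingredients are known. Growing windows with transmissions that are innovative to all receivers appear in [7]–[9], and we choose coefficients as in [12]. Pooling the observations of two receivers is standard in converse proofs with feedback (e.g., [13]). The new ingredients are the reserve and the argument that limits the reserve of any code.

Section II gives the model and the main results. Section III develops the algorithm, and Section IV develops the converse. Section V concludes the paper. Complete proofs are in the Appendix.

## II. Throughput Loss under a Hard Deadline

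### A. System Model

We use the single-frame model of [3]. A transmitter holds packets $W_1,\dots,W_M$ from a finite alphabet $\mathcal A$, where $T\le M\le 2T$. The upper limit is used only in the converse, and the factor 2 can be replaced by any constant. In slot $t\in\{1,\dots,T\}$ the transmitter broadcasts a symbol $Z_t\in\mathcal A$. Receiver $i$ obtains it if $\xi_i(t)=1$, where the $\xi_i(t)$ are i.i.d. Bernoulli variables with mean $p=1-\epsilon\in(0,1)$. Let $\mathcal F_t$ denote the erasure history through slot $t$, which the transmitter learns by feedback. Define

$$X_i(t)=\sum_{u\le t}\xi_i(u),\qquad m(t)=\min_i X_i(t).$$

A *code* chooses $Z_t$ as a function of the packets and of $\mathcal F_{t-1}$. As in [3], the receivers know which encoding functions are used, so headers are not charged. Given the erasure pattern, a receiver *decodes* packet $x$ if its received symbols determine $W_x$ for all values of the packets. Let $D$ be the set of packets decoded by all receivers at time $T$. The throughput is $E|D|$. Randomized codes are mixtures of deterministic ones and need not be considered.

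Throughout, $\epsilon$ is fixed, $T$ exceeds a constant that depends on $\epsilon$, and

$$2\le N\le \exp(T^{1/4}),\qquad L=\ln N,\qquad \Lambda=\ln(NT)\le 2T^{1/4}. \tag{1}$$

The letters $c$ and $C$ denote positive constants that depend only on $\epsilon$ and may change from line to line. We write $f\asymp g$ if $cg\le f\le Cg$.

### B. Problem Formulation: A Cut-Set View

Counting the possible observations of the slowest receiver gives $|D|\le m(T)$. The throughput is therefore at most

$$E\,m(T)=\sum_{K=1}^T P(K,T),\qquad P(K,T)=\Pr\{\mathrm{Bin}(T,p)\ge K\}^N,$$

where $P(K,T)$ is the block decoding probability used in [3]. Over a large field, a transmitter that knew all erasures in advance would attain this bound with one block of size $m(T)$.

**Definition 1.** The *loss* of a code on an erasure pattern is $m(T)-|D|$. We consider the infimum of its expectation over three classes.

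1. $\Delta$ is the infimum over all alphabets and all codes.
2. $\Delta_{\rm lin}$ is the infimum over *scalar linear* codes. Here $\mathcal A$ is a vector space over some finite field $\mathbb F_q$, and $Z_t=\sum_x v_t(x)W_x$ with $v_t\in\mathbb F_q^M$ determined by $\mathcal F_{t-1}$.
3. $\Delta_{\rm blk}$ is the infimum over the *block policies* of [3]. Such a policy uses the feedback to choose a size $K\ge1$, transmits the block until every receiver has $K$ receptions of it, and then repeats. Only completed blocks count as delivered.

Clearly $\Delta\le\Delta_{\rm lin}\le\Delta_{\rm blk}$.

Two facts about the channels are used repeatedly. First, let $\mathcal E_0$ be the event that, for every $d$, every receiver has $pd\pm2\sqrt{d\Lambda}$ receptions in every interval of $d$ slots. Hoeffding's inequality gives

$$\Pr(\mathcal E_0^c)\le 2NT^2e^{-8\Lambda}\le T^{-3}.$$

Second, the slowest receiver is usually well behind all others. Let $\gamma(t)$ be the difference between the two smallest of $X_1(t),\dots,X_N(t)$.

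**Lemma II.1.**

1. *If $t\ge\Lambda^{3/2}$, then for all integers $z$ and $0\le g\le\sqrt{t/\Lambda}$,*
$$\Pr\{\mathrm{Bin}(t,p)\le z+g\}\le\big(1+Cg\sqrt{\Lambda/t}\big)\Pr\{\mathrm{Bin}(t,p)\le z\}+2e^{-8\Lambda}.$$
2. *If $T/2\le t\le T$ and $g$ is an integer with $1\le g\le\sqrt{t/\Lambda}-1$, then*
$$N\Pr\{X_1(t)\le m(t)+g\}\le1+Cg\sqrt{\Lambda/T},\qquad \Pr\{\gamma(t)\le g\}\le Cg\sqrt{\Lambda/T}.$$

*Proof outline:* Neighboring binomial probabilities are nearly equal in the typical range, and at most one receiver is strictly slowest. $\square$

### C. The Minimum Loss

**Theorem 1.** *Fix an integer $k\ge0$, and let $T\to\infty$ with $N=N(T)$ satisfying (1).*

1. *If $N=o\big((T/\ln^3T)^{k+1}\big)$, then $\Delta_{\rm lin}\le k+o(1)$.*
2. *If $k\ge1$ and $N/(T\ln T)^k\to\infty$, then $\Delta_{\rm lin}\ge k-o(1)$. For $k=1$, also $\Delta\ge1-o(1)$.*

*In particular, if $N=T^{\alpha+o(1)}$ and $\alpha>0$ is not an integer, the optimal throughput of scalar linear codes is*

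$$\sum_{K=1}^TP(K,T)-\lfloor\alpha\rfloor+o(1).$$

*If moreover $\alpha<2$, this is the optimal throughput over all codes.*

**Theorem 2.** *For $T\ln^2T\le N\le\exp(T^{1/4})$,*

$$\Delta\asymp\min\Big\{\frac{\ln N}{\ln T},\sqrt{\ln N}\Big\},\qquad \Delta_{\rm lin}\asymp\sqrt{\ln N\,\ln\Big(1+\frac{\ln N}{\ln^2T}\Big)}.$$

The upper bounds in these theorems follow from Section III, and the lower bounds from Section IV. Block policies lose much more.

**Theorem 3.** *Under (1), $c\,(T/\Lambda^3)^{1/4}\le\Delta_{\rm blk}\le C\,(T\Lambda^3)^{1/4}$.*

*Proof outline:* A block that is unlikely to miss the deadline ends roughly $\sqrt T$ slots early. The faster receivers then forfeit their lead, and the remaining slots cost roughly $T^{1/4}$ packets. $\square$

**Remarks:** 1) The lower bounds hold for every alphabet. The upper bounds on $\Delta_{\rm lin}$ hold over every field with $q>\max(N,T)$. 2) For fixed $N$, the proof gives $\Delta_{\rm lin}=O(T^{-1/2}\ln^{5/2}T)$.

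## III. Network Coding with a Packet Reserve

Suppose that, shortly before the deadline, the slowest receiver has decoded everything it has heard, and the other receivers know some additional packets. Plain retransmission of these packets then turns every further reception of the slowest receiver into a delivery.

To create this situation, we mix each of many *seed* packets into a short run of slots. The slowest receiver misses a few runs entirely, and their seeds form the reserve. Any other receiver misses very few of these particular runs, and it is repaired by parity checks. The parity checks are the main source of loss.

### A. Reserve Coding Algorithm

Let $q>\max(N,T)$, let $e_1,\dots,e_M$ be the unit vectors of $\mathbb F_q^M$, and let $V_i$ be the span of the coefficient vectors received by $i$. To *send from* a subspace $\Omega$ means to send a vector of $\Omega$ that lies outside every $V_i$ not containing $\Omega$.

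Any $N+1\le q$ proper subspaces of $\Omega$ can be avoided in polynomial time (cf. [12]). Indeed, suppose that $v$ avoids the first $j-1$ subspaces but not the $j$th, and that $v'$ avoids the $j$th. Each of these $j$ subspaces contains at most one of the $q+1$ directions in $\langle v,v'\rangle$, so some direction avoids them all.

The algorithm has two integer parameters, a round length $w\ge1$ and a target $y$. Set

$$s=\lceil 40000\Lambda/p^4\rceil,\quad \tau=T-s,\quad \theta=ps,\quad R=\lceil\theta/10\rceil,\quad n=\lceil\theta\epsilon^{-w}/8\rceil .$$

We require

$$nw\le T/4,\qquad n\le pT/8,\qquad |y-\theta|\le0.02\,\theta,\qquad y\le s. \tag{2}$$

Packets $1,\dots,n$ are the seeds. For $r\le n$, *round* $r$ consists of slots $(r-1)w+1,\dots,rw$. A receiver *misses* a round if it receives nothing in it. Write $A(G)=\langle e_{n+1},\dots,e_G\rangle$.

---

**Algorithm 1: Reserve Coding**

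1. **Window growth.** In slot $t\le\tau$, set
$$G_t=\max_{1\le u\le t}\big\{m(u-1)+\lfloor p(T-u)/2\rfloor\big\}.$$
If $t$ is in round $r$, send from $A(G_t)+\langle e_r\rangle$, with a nonzero coefficient on $e_r$. After the last round, send from $A(G_t)$.

2. **Selection.** Let $\ell$ be the receiver of lowest index with $X_\ell(\tau)=m(\tau)$.
   - If $\gamma(\tau)\le s$, declare a *tie*. Set $G=m(\tau)+\lfloor0.99\theta\rfloor$ and send from $\Omega=\langle e_1,\dots,e_G\rangle$ until the deadline.
   - Otherwise, set $G=m(\tau)+y$. Let the reserve $J$ be the first $R$ rounds missed by $\ell$, and let $\kappa$ be the largest number of rounds in $J$ missed by another receiver. Let $\mathcal C\subseteq\langle e_r:r\in J\rangle$ be a Reed–Solomon code of dimension $\kappa$, so that its projection on any $\kappa$ coordinates of $J$ is onto. Set
$$\Omega=\langle e_x: x\le G,\ x\notin J\rangle+\mathcal C .$$

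3. **Completion.** Send from $\Omega$ until the first slot $\sigma$ with $X_\ell(\sigma)=\dim\Omega=G-R+\kappa$.

4. **Release.** Send the first $R-\kappa$ packets of $J$ uncoded, repeating each until $\ell$ receives it.

---

The algorithm gives up if $G<G_\tau$ or if $J$ cannot be formed. We set $\kappa=0$ in that case and in a tie. Note that $n<G_t\le T$ and $G\le T$, so enough packets are available. The running time is polynomial in $N$, $T$ and $\log q$.

### B. Loss of Reserve Coding

Let $Y=X_\ell(T)-X_\ell(\tau)$. It has the distribution $\mathrm{Bin}(s,p)$ and is independent of $\mathcal F_\tau$.

**Lemma III.1.** *There is an event $\mathcal E\subseteq\mathcal E_0$ with $\Pr(\mathcal E^c)\le2T^{-3}$ on which the algorithm does not give up and the following hold.*

1. *In a tie, the loss is at most $s$.*
2. *If there is no tie and $Y\ge y-R+\kappa$, then $\sigma\le T$. At time $\sigma$ we have $V_\ell=\Omega$, and all other receivers have decoded packets $1,\dots,G$.*

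*Proof outline:* The window stays far ahead of the slowest receiver. A receiver that exhausts it therefore keeps a sufficient lead until the deadline. $\square$

**Lemma III.2.** *For $j\ge1$, $\Pr\{\kappa\ge j\}\le N\Pr\{\mathrm{Bin}(R,\epsilon^w)\ge j\}$.*

*Proof outline:* Being ahead of $\ell$ can only make a receiver less likely to miss rounds. $\square$

**Proposition III.1.** *Let $w$ be the largest integer with $nw\le T/4$, and let $y$ satisfy (2). The expected loss of Algorithm 1 is at most*

$$E(Y-y)^++E[\kappa]\Pr\{Y<y\}+C\Lambda^{5/2}/\sqrt T. \tag{3}$$

*Moreover, with $\beta=C\Lambda^2(\ln T)/T\le T^{-1/3}$,*

$$E[\kappa]\le k+2N\beta^{k+1}\quad\text{for every integer }k\ge0. \tag{4}$$

*Proof outline:* If $Y\ge y$, all $G$ packets are delivered. Otherwise, every reception of $\ell$ other than the $\kappa$ parity checks yields a delivered packet. $\square$

**Remarks:** Up to logarithmic factors, a receiver misses a given round with probability $1/T$. Among $T^\alpha$ receivers, the unluckiest misses $\lfloor\alpha\rfloor$ rounds of the reserve. This explains the integer in Theorem 1.

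### C. Scalar vs. Vector Coding

For very large $N$, it is better to spread each reserve packet over many slots.

**Proposition III.2.** *There is a vector linear code, with packets of $O(\Lambda)$ symbols of $\mathbb F_q$, whose expected loss is at most $C\sqrt\Lambda$.*

*Proof outline:* Take $w=1$, and let seed $r$ consist of the $r$th symbols of the first $n$ packets. The loss is then at most $1+C|Y-y|$. $\square$

### D. Reserve Coding under Unknown Channels

The case of an unknown erasure probability was also raised in [3]. It causes no additional loss at the precision of our theorems.

**Corollary 1.** *The upper bounds on $\Delta_{\rm lin}$ in Theorems 1 and 2 are attained by polynomial-time codes that do not depend on $\epsilon$.*

*Proof outline:* The first $T/4$ slots can be used without waste and without knowledge of $\epsilon$. They provide a sufficiently accurate estimate. $\square$

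## IV. Limits of Arbitrary Codes

We now show that a code with small loss must have a reserve, and that a reserve cannot be much cheaper than in Algorithm 1.

### A. Silent Receivers and the Implicit Reserve

In this section $N\ge T$, so $\Lambda\le2L$. We now let $s\ge1$ be any integer with $\epsilon^{-s}\le N^{1/4}$, and define $\tau=T-s$, $\ell$ and $Y$ from it as before.

Call a receiver *silent* if it receives nothing after slot $\tau$. Let $U$ be the set of packets decoded at time $\tau$ by every silent receiver other than $\ell$. Then $D\subseteq U$, although $U$ is independent of $Y$.

Fix the erasure pattern, let the packets be independent and uniform, and measure entropy in base $|\mathcal A|$. Let $O_j(t)$ denote the symbols received by $j$ through slot $t$. For a set $J$ of packets, define

$$a^{j,J}_t=H\big(Z_t\mid O_j(t-1),W_{J^c}\big).$$

This is a *weight sequence*, by which we mean that $a_t\in[0,1]$ and $a_t$ is determined by $\mathcal F_{t-1}$. For scalar linear codes, $a_t^{j,J}\in\{0,1\}$. For any weight sequence $a$, put $S_i(a)=\sum_{t\le\tau}a_t\xi_i(t)$.

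**Lemma IV.1.** *Let $a=a^{\ell,J}$.*

1. *If $J\cap D=\emptyset$, then $X_\ell(T)-|D|\ge S_\ell(a)$.*
2. *If $J\subseteq U$, then $S_\ell(a)+S_i(a)\ge|J|$ for every silent $i\ne\ell$.*

*Proof outline:* Both statements follow from the chain rule. $\square$

### B. The Cost of a Reserve

By Lemma IV.1, a set $J\subseteq U$ can be left undelivered cheaply only if $\ell$ collects little of its weight while every other silent receiver collects much. To bound the probability of this, define for $\lambda>0$

$$\psi_\lambda(x)=-\ln(\epsilon+pe^{-\lambda x}),\qquad \Psi_\lambda(a)=\sum_{t\le\tau}\psi_\lambda(a_t),\qquad B=\ln\frac{N\epsilon^{s+1}}{10L}.$$

Note that $0\le\psi_\lambda\le\ln(1/\epsilon)$ and $0.7L\le B\le L$.

**Lemma IV.2.** *Fix a receiver $j$, a weight sequence $a$ and $\lambda>0$. Then*

$$\Pr\{\Psi_\lambda(a)<B,\ \text{and }\lambda S_i(a)\ge L\text{ for all silent }i\ne j\}\le N^{-4}.$$

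*Proof outline:* Each receiver has a bounded exponential martingale. A product over the receivers is again a martingale, although the weights depend on the feedback. $\square$

**Lemma IV.3.** *Fix $j$, $a$ and $\lambda$ as above, and let $r\ge0$ and $0<B'\le L$. Then*

$$\Pr\{\ell=j,\ \Psi_\lambda(a)\ge B',\ S_j(a)\le r\}\le\frac3N\,e^{\lambda r-B'}.$$

*Proof outline:* An exponential change of measure removes only $O(L)$ receptions from $j$. This hardly changes its chance of being slowest. $\square$

For $Y\sim\mathrm{Bin}(s,p)$, define

$$\Phi(s,k)=\min_{y\in\mathbb Z}\big\{E(Y-y)^++k\Pr\{Y<y\}\big\}.$$

**Proposition IV.1.** *Let $k\ge1$ be an integer with $M^k\le N$. The following bounds hold, with $o(1)$ terms that are uniform in $N$, $s$, $k$ and the code.*

1. *If the code is scalar linear, or if $k=1$, its expected loss is at least*
$$\Big(1-C\frac{(ML)^k\epsilon^{-s}}{N}-o(1)\Big)\Phi(s,k).$$
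2. *If $M^k\le N^{1/4}$, the expected loss of any code is at least $(1-o(1))\frac k4\big(1-Ck/\sqrt s\big)$.*

*Proof outline:* A union bound shows that no small subset of $U$ can be left undelivered cheaply. If $X_\ell(T)$ falls short of $|U|$, some subset must nevertheless be left undelivered. If it exceeds $|U|$, the excess is lost. $\square$

**Remarks:** The function $\Phi$ has the same form as the bound (3). This is why the two sides match for scalar codes throughout the range of Theorem 2.

## V. Conclusion

We characterized the throughput of erasure broadcast with feedback and a hard deadline, without restricting the code to blocks. For $N=T^{\alpha+o(1)}$ with non-integer $\alpha>0$, scalar linear codes come within $\lfloor\alpha\rfloor+o(1)$ packets of the cut-set bound and no closer. For $T\ln^2T\le N\le\exp(T^{1/4})$, we found the order of the loss over all codes.

The results are asymptotic, and the constants in Algorithm 1 are chosen for the proofs rather than for short frames. We have not determined the exact loss in the logarithmic windows around integer powers of $T$, or the exact loss of general codes for $\alpha>2$. Heterogeneous channels and larger $N$ are also left open.

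## Appendix

### A. Proof of Lemma II.1

1) Let $f$ be the probability mass function of $\mathrm{Bin}(t,p)$. For $|x-pt|\le3\sqrt{t\Lambda}$,

$$\frac{f(x)}{f(x-1)}=\frac{(t-x+1)p}{x\epsilon}\le1+C\sqrt{\Lambda/t}.$$

Since $g\sqrt{\Lambda/t}\le1$, it follows that $f(x)\le(1+Cg\sqrt{\Lambda/t})f(x-g)$ whenever $|x-pt|\le2\sqrt{t\Lambda}$. Sum this over such $x\le z+g$. The remaining values of $x$ have total mass at most $2e^{-8\Lambda}$.

2) Let $m'=\min_{i\ge2}X_i(t)$. The events $\{X_1(t)\le m(t)+g\}$ and $\{X_1(t)\le m'+g\}$ coincide. Condition on $m'$, and apply part 1 with $z=m'-1$ and shift $g+1$. By symmetry, $N\Pr\{X_1(t)<m'\}\le1$, which gives the first bound.

The left side of that bound is $E\nu$, where $\nu\ge1$ counts the receivers within $g$ of the minimum. Hence $\Pr\{\gamma(t)\le g\}=\Pr\{\nu\ge2\}\le E\nu-1$. $\blacksquare$

### B. Proof of Theorem 3

*Upper bound.* On $\mathcal E_0$, a first block of size $K_1=\lfloor pT-2\sqrt{T\Lambda}\rfloor$ completes at a time $T-d$ with $0\le d\le C\sqrt{T\Lambda}$, and $m(T-d)=K_1$. Use a second block of size $\lfloor pd-2\sqrt{d\Lambda}\rfloor$ if this is positive. It also completes on $\mathcal E_0$. Since $m(T)\le K_1+pd+2\sqrt{d\Lambda}$, the loss is at most $4\sqrt{d\Lambda}+1\le C(T\Lambda^3)^{1/4}$. The event $\mathcal E_0^c$ contributes at most $T^{-2}$.

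*Lower bound.* Put $h=\lfloor c_0T/\Lambda^2\rfloor$, $t_0=T-h$ and $g=\lfloor\sqrt{h/\Lambda}\rfloor$, where $c_0>0$ is a small constant. By (1), $h\ge\Lambda^{3/2}$ and $g\asymp\sqrt{T/\Lambda^3}\to\infty$. By Lemma II.1, we can choose $c_0$ so that $\gamma(t_0)>4\sqrt{h\Lambda}$ with probability at least $7/8$. When this and $\mathcal E_0$ both hold, the slowest receiver $\ell$ at time $t_0$ remains slowest until $T$.

Let $\sigma$ be the completion time of the block in progress in slot $t_0+1$. If $\sigma>T$, at most $m(t_0)$ packets are delivered, so the loss on $\mathcal E_0$ is at least $ph/2$. We may therefore assume $\Pr\{\sigma>T\}\le\delta$ for a small constant $\delta$, since otherwise the expected loss is at least $ch$.

Condition on $\mathcal F_{t_0}$, and suppose that receiver $i$ needs $d_i$ more receptions of this block. Let $\pi_i=\Pr\{\mathrm{Bin}(h,p)<d_i\}$. By Lemma II.1,

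$$\Pr\{\mathrm{Bin}(h-g,p)<d_i\}\le\Pr\{\mathrm{Bin}(h,p)<d_i+g\}\le C\pi_i+2e^{-8\Lambda}.$$

Also, $\Pr\{\sigma>T\mid\mathcal F_{t_0}\}=1-\prod_i(1-\pi_i)\ge\frac12\min\{1,\sum_i\pi_i\}$. A union bound over $i$, followed by averaging, gives $\Pr\{\sigma>T-g\}\le C\delta+o(1)$. This is at most $1/8$ for small $\delta$.

Suppose that $\sigma\le T-g$. Write $Y_i=X_i(T)-X_i(\sigma)$, and let $i$ be the lowest index other than $\ell$. At most $m(\sigma)+Y_i$ packets are delivered. If $\ell$ remains slowest, then $m(T)=m(\sigma)+Y_\ell$, and the loss is at least $Y_\ell-Y_i$.

Given $\mathcal F_\sigma$, this difference is symmetric and takes each value with probability at most $C/\sqrt g$. It therefore exceeds $c\sqrt g$ with probability at least $0.45$. Thus the loss exceeds $c\sqrt g$ with probability at least $\frac78(0.45)-\frac18-o(1)\ge\frac14$. $\blacksquare$

### C. Proof of Lemma III.1

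The number $b_i$ of rounds missed by $i$ is binomial with mean $\mu=n\epsilon^w\in[\theta/8,\theta/8+1]$. The Chernoff bound gives $\Pr\{|b_i-\mu|>\mu/6\}\le2e^{-\mu/108}\le e^{-8\Lambda}$. Let $\mathcal E$ be the event that $\mathcal E_0$ holds and $R\le b_i\le\theta/4$ for all $i$. Then $\Pr(\mathcal E^c)\le2T^{-3}$. Assume $\mathcal E$ from now on.

By the choice of $s$, for all $u\le\tau\le t\le T$,

$$|X_i(t)-X_i(u)-p(t-u)|\le0.01\,p(T-u). \tag{5}$$

Since this holds for every $i$, it also holds with $m$ in place of $X_i$. For $u\le\tau$, it follows that

$$m(u-1)+p(T-u)/2\le m(T)-0.49\,\theta\le m(\tau)+0.52\,\theta\le G.$$

Hence $G_\tau\le G$. Since also $b_\ell\ge R$, the algorithm does not give up. All transmitted vectors lie in $\Gamma=\langle e_1,\dots,e_G\rangle$.

Let $t^*=T$ in case 1 and $t^*=\sigma$ in case 2. In case 1, (5) gives $m(T)\ge G$. In case 2, receiver $\ell$ stays slowest because $\gamma(\tau)>s$, and $X_\ell(\tau)<\dim\Omega\le X_\ell(T)$. Thus $\tau<\sigma\le T$ and $m(\sigma)=\dim\Omega$. In both cases,

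$$m(t^*)\ge G-R. \tag{6}$$

Call a reception *wasted* if it does not increase the dimension of the receiver's space. We claim that if $i$ wastes a reception by time $t^*$, then the last slot $u\le t^*$ in which it does so satisfies $u>\tau$.

Suppose instead that $u\le\tau$. By the sending rule, $V_i\supseteq A(G_u)$ at time $u$. Then $V_i$ also contains $e_r$ for every round $r$ in which $i$ has received something by time $u$. The number of other rounds is at most $n\le pT/8$ if $u\le T/2$, and it equals $b_i\le\theta/4$ otherwise. In either case it is at most $p(T-u)/4$. No later reception is wasted, so at time $t^*$,

$$\begin{aligned}
\dim V_i&\ge G_u-\tfrac14p(T-u)+X_i(t^*)-X_i(u)\\
&\ge m(u)-2+\tfrac14p(T-u)+\big[m(t^*)-m(u)-0.02\,p(T-u)\big]\\
&\ge m(t^*)+0.23\,\theta-2 .
\end{aligned}$$

By (6), this exceeds $G=\dim\Gamma$. The contradiction proves the claim. Consequently, at time $t^*$ each receiver has either wasted nothing or has $V_i\supseteq\Omega$.

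In case 1, $\Omega=\Gamma$ and $X_i(T)\ge G$, so both alternatives give $V_i=\Gamma$. The loss is $m(T)-G\le s$.

In case 2, $V_\ell\subseteq\Omega$ because $\ell$ missed the rounds in $J$. Since $X_\ell(\sigma)=\dim\Omega$, both alternatives give $V_\ell=\Omega$. For $i\ne\ell$ we have $X_i(\tau)>m(\tau)+s\ge G$, so $i$ has wasted a reception, and $V_i\supseteq\Omega$. It follows that $V_i$ contains $e_r$ for each $r\in J$ that $i$ did not miss. At most $\kappa$ coordinates of $J$ remain, and $\mathcal C$ projects onto them. Hence $V_i=\Gamma$. $\blacksquare$

### D. Proof of Lemma III.2

Fix a receiver $i_0$ and condition on its erasures, assuming that it misses at least $R$ rounds. This determines the set $J$ that is used if $\ell=i_0$.

The event that $\ell=i_0$ with no tie is $\bigcap_{i\ne i_0}\{X_i(\tau)>X_{i_0}(\tau)+s\}$. It is increasing in the remaining variables $\xi_i(t)$. The event that some $i\ne i_0$ misses at least $j$ rounds of $J$ is decreasing, and its probability is at most $N\Pr\{\mathrm{Bin}(R,\epsilon^w)\ge j\}$.

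Harris's inequality [14] states that an increasing and a decreasing event are negatively correlated under a product measure. Apply it, average over the erasures of $i_0$, and sum over $i_0$. $\blacksquare$

### E. Proof of Proposition III.1

We have $w\le C\ln T$, and the maximality of $w$ gives $\epsilon^w\le C\theta(\ln T)/T$. In particular $w\to\infty$, so $n=o(T)$ and (2) holds. Also $R\epsilon^w\le\beta$. Lemma III.2 gives

$$\Pr\{\kappa\ge j\}\le N\binom Rj\epsilon^{wj}\le N\beta^j .$$

Summing over $j>k$ proves (4). The same bound gives $\Pr\{\kappa>R/2\}\le T^{-3}$.

The events $\mathcal E^c$ and $\{\kappa>R/2\}$ contribute at most $3T^{-2}$ to the expected loss. By Lemmas II.1 and III.1, ties contribute at most $s\cdot Cs\sqrt{\Lambda/T}\le C\Lambda^{5/2}/\sqrt T$.

In the remaining case, $Y\ge0.99\,\theta\ge y-R/2\ge y-R+\kappa$, so part 2 of Lemma III.1 applies. Moreover, $m(T)=X_\ell(T)$.

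If $Y\ge y$, receiver $\ell$ obtains all $R-\kappa$ released packets and solves for the other $\kappa$ using $\mathcal C$. The loss is $X_\ell(T)-G=Y-y$.

If $Y<y$, it obtains $X_\ell(T)-\dim\Omega$ released packets in addition to the $G-R$ packets outside $J$. The total is $X_\ell(T)-\kappa$, so the loss is at most $\kappa$. Since $Y$ is independent of $\kappa$, (3) follows. $\blacksquare$

### F. Proof of Proposition III.2

Take $w=1$ and $y=\lfloor\theta\rfloor$. Then $n=O(\Lambda)$ and (2) holds. Let each packet consist of $n$ field symbols. Replace the first $n$ packets by their transposes, so that symbol $x$ of seed $r$ is symbol $r$ of packet $x$. Run steps 1–3 of Algorithm 1.

Lemma III.2 and Hoeffding's inequality give

$$\Pr\{\kappa>(1-p/2)R\}\le Ne^{-p^2R/2}\le T^{-3},\qquad \Pr\{Y<y-pR/2\}\le e^{-p^4s/200}\le T^{-3}.$$

As before, these events, $\mathcal E^c$ and ties contribute at most $C\Lambda^{5/2}/\sqrt T\le C\sqrt\Lambda$. Outside them, $R-\kappa\ge pR/2$ and part 2 of Lemma III.1 applies.

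At time $\sigma$, all receivers other than $\ell$ know packets $1,\dots,G$, and $\ell$ knows packets $n+1,\dots,G$. For each of the first $n$ packets, $\ell$ knows the symbols indexed outside $J$ and $\kappa$ Reed–Solomon checks on those indexed by $J$. Thus $R-\kappa$ further symbols complete each of these packets.

In place of step 4, send these symbols packet by packet, $n$ per slot, repeating each transmission until $\ell$ receives it. This takes $R-\kappa$ receptions. If $Y\ge y$, the loss is $Y-y$. Otherwise the last $n(y-Y)$ symbols are missing, and they belong to at most $1+n(y-Y)/(R-\kappa)\le1+C(y-Y)$ packets. In both cases the loss is at most $1+C|Y-y|$, whose expectation is at most $C\sqrt\Lambda$. $\blacksquare$

### G. Proof of Lemma IV.1

1) The chain rule gives $S_\ell(a)=H(O_\ell(\tau)\mid W_{J^c})$. Since $O_\ell(T)$ determines $W_D$, and $D\subseteq J^c$,

$$X_\ell(T)\ge H(O_\ell(T))=|D|+H(O_\ell(T)\mid W_D)\ge|D|+S_\ell(a).$$

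2) Since $O_i(\tau)$ determines $W_J$, we have $|J|\le H(O_i(\tau),O_\ell(\tau)\mid W_{J^c})$. Expand this entropy, in time order, over the slots received by $i$ or $\ell$. The conditioning in the term for slot $t$ includes $O_\ell(t-1)$ and $W_{J^c}$, so this term is at most $a_t$. $\blacksquare$

### H. Proof of Lemma IV.2

*Truncate $a$ at level $B$*: set all weights to zero after the first slot at which $\sum_{u\le t}\psi_\lambda(a_u)\ge B$. The result is a weight sequence with $\Psi_\lambda\le B+\ln(1/\epsilon)$. It agrees with the original sequence on the event in the lemma. For $t\le\tau$, define

$$\zeta_i(t)=\exp\sum_{u\le t}\big[\psi_\lambda(a_u)-\lambda a_u\xi_i(u)\big]. \tag{7}$$

For $t>\tau$, let $\zeta_i(t)=\zeta_i(t-1)(1-\xi_i(t))/\epsilon$. Each $\zeta_i$ is a martingale with mean 1, and

$$0\le\zeta_i(t)\le\bar\zeta:=e^B\epsilon^{-s-1}=N/(10L).$$

Given $\mathcal F_{t-1}$, the variables $\zeta_i(t)$ are independent across $i$. Therefore $\prod_{i\ne j}(1-\zeta_i(t)/\bar\zeta)$ is a nonnegative martingale with mean $(1-1/\bar\zeta)^{N-1}$.

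On the event in the lemma, every $i\neq j$ has $\zeta_i(T)\le1/2$. Indeed, $\zeta_i(T)=0$ if $i$ is not silent, and $\zeta_i(T)\le\epsilon^{-s}e^{B-L}$ if it is. By Markov's inequality, the event has probability at most

$$\Big(\frac{1-1/\bar\zeta}{1-1/(2\bar\zeta)}\Big)^{N-1}\le\exp\Big(-\frac{N-1}{2\bar\zeta}\Big)\le N^{-4}.\qquad\blacksquare$$

### I. Proof of Lemma IV.3

Truncate $a$ at level $B'$, and let $Q$ be the probability measure with density $\zeta_j(\tau)$ from (7). Truncation preserves the condition $\Psi_\lambda\ge B'$ and does not increase $S_j$. On the event in the lemma, the density is thus at least $e^{B'-\lambda r}$. It suffices to show that $Q\{\ell=j\}\le3/N$.

Under $Q$, given $\mathcal F_{t-1}$, the receptions in slot $t\le\tau$ are independent. Receivers other than $j$ succeed with probability $p$, and $j$ succeeds with probability $p_t=1-\epsilon e^{\psi_\lambda(a_t)}$. Since $\epsilon\le e^{-\psi_\lambda(a_t)}$,

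$$0\le p-p_t\le1-e^{-\psi_\lambda(a_t)}\le\psi_\lambda(a_t).$$

Hence $\sum_{t\le\tau}(p-p_t)\le B'+\ln(1/\epsilon)\le2L$.

Realize $\xi_j(t)=\mathbf 1\{\omega_t\le p_t\}$ with independent uniform variables $\omega_t$, and put $\xi'(t)=\mathbf 1\{\omega_t\le p\}$. The sequence $\xi'$ and the sequences $\xi_i$, $i\ne j$, are jointly i.i.d. Bernoulli with mean $p$.

Let $F$ count the slots $t\le\tau$ with $\xi'(t)\ne\xi_j(t)$. Given the past, slot $t$ is counted with probability $p-p_t$. Therefore $E_Q\exp\big(F-(e-1)\sum_t(p-p_t)\big)\le1$. It follows that $E_Qe^F\le e^{4L}$ and $Q\{F>5L\}\le1/N$.

If $\ell=j$ and $F\le5L$, then $\sum_{t\le\tau}\xi'(t)\le\min_{i\ne j}X_i(\tau)+5L$. By Lemma II.1 and (1), this has probability at most $2/N$. $\blacksquare$

### J. Proof of Proposition IV.1

There are at most $M^k\le N$ nonempty sets of at most $k$ packets. In each part below, we apply Lemma IV.2 to one weight sequence for every pair $(j,J)$. The exceptional events have total probability at most $N^{-2}$.

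By Lemma II.1, $\gamma(\tau)>s$ with probability $1-o(1)$. In that case the loss equals $X_\ell(T)-|D|$. Put $y=|U|-X_\ell(\tau)$. Since $D\subseteq U$, we then have

$$\text{loss}=Y-y+|U\setminus D|. \tag{8}$$

The quantities $\gamma(\tau)$, $U$, $y$ and $S_\ell(a^{\ell,J})$ are determined by $\mathcal F_\tau$ and the later erasures of receivers other than $\ell$. They are therefore jointly independent of $Y$.

1) Call $J\subseteq U$ *cheap* if $1\le|J|\le k$ and $S_\ell(a^{\ell,J})\le|J|-1$. Define $\hat a^{j,J}_t=\mathbf 1\{a^{j,J}_t>0\}$.

Suppose that $J$ is cheap, and write $\hat a=\hat a^{\ell,J}$. Then $S_\ell(\hat a)\le k-1$. For a scalar code this holds because $\hat a=a^{\ell,J}$, and for $k=1$ it holds because $S_\ell(a^{\ell,J})=0$. By Lemma IV.1, every silent $i\ne\ell$ has $S_i(\hat a)\ge1$.

Outside the exceptional events, Lemma IV.2 with $\lambda=L$ gives $\Psi_L(\hat a)\ge B$. Thus at least $B/\ln(1/\epsilon)$ slots $t\le\tau$ have $\hat a_t=1$. Since $\psi_{\ln L}(1)\ge\ln(1/\epsilon)-p/(\epsilon L)$ and $B\le L$, we obtain $\Psi_{\ln L}(\hat a)\ge B-C$.

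Now apply Lemma IV.3 with $\lambda=\ln L$, $r=k-1$ and $B'=B-C$, and sum over $(j,J)$. The probability that a cheap set exists is at most

$$N^{-2}+CM^kL^{k-1}e^{-B}\le N^{-2}+C(ML)^k\epsilon^{-s}/N.$$

Assume that no set is cheap and that $\gamma(\tau)>s$. If $Y\ge y$, the loss is at least $Y-y$ by (8). If $Y<y$, then (8) gives $|U\setminus D|>\text{loss}\ge0$. Choose $J\subseteq U\setminus D$ of size $\min\{k,|U\setminus D|\}$. Since $J$ is not cheap, Lemma IV.1 shows that the loss exceeds $|J|-1$. The loss is an integer, so it is at least $|J|$. This forces $|J|<|U\setminus D|$, and hence $|J|=k$.

The loss is therefore at least $(Y-y)^++k\mathbf 1\{Y<y\}$. Averaging over the independent variable $Y$ proves part 1.

2) Now call $J\subseteq U$ cheap if $|J|=k$ and $S_\ell(a^{\ell,J})\le k/4$. Take $\lambda=4L/(3k)$. If $J$ is cheap, Lemma IV.1 gives $\lambda S_i(a^{\ell,J})\ge L$ for all silent $i\ne\ell$. By Lemmas IV.2 and IV.3, a cheap set exists with probability at most

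$$N^{-2}+3M^ke^{L/3-B}\le N^{-2}+3N^{1/4+1/3-0.7}=o(1).$$

Assume that no set is cheap and that $\gamma(\tau)>s$. If $Y\ge y+k$, the loss is at least $k$. If $Y\le y-k$, then (8) gives $|U\setminus D|\ge k$, and Lemma IV.1 shows that the loss exceeds $k/4$. Finally, $|Y-y|<k$ has conditional probability at most $Ck/\sqrt s$. $\blacksquare$

### K. Proofs of Theorems 1 and 2

Write $\varphi(s,k)=\sqrt{s\ln(1+k^2/s)}$. Note that $\frac12\min\{k,\sqrt s\}\le\varphi(s,k)\le k$. If $s\asymp L$ and $k\asymp L/\ln T$, then $\varphi(s,k)$ has the order claimed for $\Delta_{\rm lin}$ in Theorem 2.

*Upper bound in Theorem 1.* In Proposition III.1, take $y=\min\{s,\lceil1.01\theta\rceil\}$. Then $E(Y-y)^+\le se^{-8\Lambda}$, so

$$\Delta_{\rm lin}\le k+2N\beta^{k+1}+C\Lambda^{5/2}/\sqrt T. \tag{9}$$

Under the hypothesis of part 1, $\Lambda=O(\ln T)$ and $\beta=O(\ln^3T/T)$. The right side is thus $k+o(1)$.

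*Upper bounds in Theorem 2.* Here $\Lambda\asymp L$, and (1) gives $\Lambda^{5/2}/\sqrt T\le C\min\{L/\ln T,\sqrt L\}$. Taking $k=\lceil3L/\ln T\rceil$ in (4) gives $E[\kappa]\le\bar k:=5L/\ln T$. The same choice in (9) gives $\Delta_{\rm lin}\le C\bar k$. Together with Proposition III.2, this proves the bound on $\Delta$. It also proves the bound on $\Delta_{\rm lin}$ when $\bar k\le\sqrt s$.

If $\bar k>\sqrt s$, take instead

$$y=\Big\lfloor\theta-\tfrac12\sqrt{s\ln(\bar k^2/s)}\Big\rfloor .$$

This satisfies (2) because $\bar k\le s$. Hoeffding's inequality gives $\Pr\{Y<y\}\le\sqrt s/\bar k$, and $E(Y-y)^+\le\sqrt s+\theta-y$. Hence (3) is at most $C\varphi(s,\bar k)$.

*Estimates for $\Phi$.* The variable $(Y-y)^++k\mathbf 1\{Y<y\}$ is at least $k$ unless $y\le Y<y+k$. Therefore

$$\Phi(s,k)\ge k\big(1-Ck/\sqrt s\big). \tag{10}$$

We also claim that, for large $s$ and $1\le k\le s$,

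$$\Phi(s,k)\ge c\,\varphi(s,k). \tag{11}$$

For $k\le2\sqrt s$, this follows from the monotonicity of $\Phi$ in $k$ and from (10) applied to $\min\{k,\lfloor c\sqrt s\rfloor\}$. Otherwise, let $\rho=k/\sqrt s>2$ and $d=\sqrt{p\epsilon s(\ln\rho)/8}$. Then $d\asymp\varphi(s,k)$ and $1\le d\le ps/2$.

If $y\le ps-d$, then $E(Y-y)^+\ge d$. If $y>ps-d$, we use the standard bound

$$\Pr\{Y=x\}\ge(2s)^{-1/2}e^{-sD(x/s\,\|\,p)}\ge(2s)^{-1/2}e^{-(x-ps)^2/(p\epsilon s)},$$

where $D(\cdot\|\cdot)$ is the binary relative entropy [15, Sec. 4.7]. The interval $[ps-2d,ps-d]$ contains at least $d/2$ integers, and each has probability at least $(2s\rho)^{-1/2}$. Hence $k\Pr\{Y<y\}\ge(d/2)\sqrt{\rho/2}\ge d/2$. This proves (11).

*Lower bound in Theorem 1.* The hypothesis of part 2 implies $(ML)^k/N\to0$. Indeed, $L=O(\ln T)$ when $N\le T^{2k}$, and otherwise the ratio is at most $(2L)^k/\sqrt N$. Let $s\to\infty$ so slowly that $\epsilon^{-s}\le N^{1/4}$ and $(ML)^k\epsilon^{-s}/N\to0$. Part 1 of Proposition IV.1 and (10) give an expected loss of at least $k-o(1)$. For $k=1$ this holds for every code.

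The last two statements of the theorem follow by taking $k=\lfloor\alpha\rfloor$.

*Lower bounds in Theorem 2.* If $L<8\ln T$, both claimed orders are constant, and $\Delta\ge1-o(1)$ by Theorem 1. Otherwise, take $s=\lfloor L/(4\ln(1/\epsilon))\rfloor$.

For scalar codes, let $k=\lfloor L/(4\ln T)\rfloor$. Since $ML\le T^2$, we have $(ML)^k\epsilon^{-s}/N\le N^{-1/4}$. Part 1 of Proposition IV.1 and (11) give $\Delta_{\rm lin}\ge c\varphi(s,k)$.

For arbitrary codes, let $k=\min\{\lfloor L/(8\ln T)\rfloor,\lfloor c\sqrt s\rfloor\}$ with $c$ small. Then $M^k\le N^{1/4}$, and part 2 of Proposition IV.1 gives $\Delta\ge k/10$. $\blacksquare$

### L. Proof of Corollary 1

In each slot $t\le t_0=\lfloor T/4\rfloor$, send from the span of the first $1+\max_iX_i(t-1)$ packets. No reception is wasted in these slots. Set $\hat p=X_1(t_0)/t_0$. With probability at least $1-T^{-3}$, all counts $X_i(t_0)$ are within $2\sqrt{t_0\Lambda}$ of $pt_0$. Condition on such a history. Then $|\hat p-p|\le5\sqrt{\Lambda/T}$.

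Now run Algorithm 1 with $\hat p$ in place of $p$ and $1-\hat p$ in place of $\epsilon$. Start the rounds in slot $t_0+1$, and restrict the maximum defining $G_t$ to $u>t_0$. The rounds end by slot $T/2$, which is what Appendix C requires. Since $n=o(T)$, we have $G_{t_0+1}-n=(\frac58+o(1))pT$, whereas only $(\frac14+o(1))pT$ packets have been used. We can therefore relabel the packets so that all used packets lie in $A(G_{t_0+1})$.

By (1), the estimated parameters satisfy

$$\hat p/p=1+o(1),\qquad |\hat p-p|\,s=o(1),\qquad (1-\hat p)^w/\epsilon^w=1+o(1).$$

Consequently $\theta=ps+o(1)$, the mean of $b_i$ is $(1+o(1))\theta/8$, and the coefficient of $T-u$ in the window is $(1+o(1))p/2$. The numerical margins in Appendices C and E are fixed positive constants, so they absorb these changes. The Hoeffding bounds for the two choices of $y$ in Appendix K give the same conclusions. The proof of Lemma III.2 applies to the variables after $t_0$, which remain independent.

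It remains to bound the probability of a tie, since $\tau$ now depends on $\hat p$. A tie implies $\gamma(T)\le2s\le C\Lambda$. By Lemma II.1 at the fixed time $T$, this has unconditional probability at most $C\Lambda^{3/2}/\sqrt T$, as before. The upper bounds on $\Delta_{\rm lin}$ follow. $\blacksquare$

## References

[1] R. Ahlswede, N. Cai, S.-Y. R. Li, and R. W. Yeung, "Network information flow," *IEEE Trans. Inf. Theory*, vol. 46, 2000.

[2] A. Eryilmaz, A. Ozdaglar, M. Médard, and E. Ahmed, "On the delay and throughput gains of coding in unreliable networks," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[3] L. Yang, Y. E. Sagduyu, J. H. Li, and J. Zhang, "Adaptive network coding for scheduling real-time traffic with hard deadlines," arXiv:1203.4008, 2012.

[4] B. T. Swapna, A. Eryilmaz, and N. B. Shroff, "Throughput-delay analysis of random linear network coding for wireless broadcasting," arXiv:1101.3724, 2011.

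[5] X. Li, C.-C. Wang, and X. Lin, "On the capacity of immediately-decodable coding schemes for wireless stored-video broadcast with hard deadline constraints," *IEEE J. Sel. Areas Commun.*, vol. 29, 2011.

[6] I-H. Hou and P. R. Kumar, "Broadcasting delay-constrained traffic over unreliable wireless links with network coding," in *Proc. ACM MobiHoc*, 2011.

[7] J. K. Sundararajan, D. Shah, and M. Médard, "Feedback-based online network coding," arXiv:0904.1730, 2009.

[8] A. Fu, P. Sadeghi, and M. Médard, "Dynamic rate adaptation for improved throughput and delay in wireless network coded broadcast," arXiv:1208.3806, 2012.

[9] F. Wu, Y. Sun, Y. Yang, K. Srinivasan, and N. B. Shroff, "Constant delay and constant feedback moving window network coding for wireless multicast: Design and asymptotic analysis," arXiv:1404.3438, 2014.

[10] K. F. Trillingsgaard, W. Yang, G. Durisi, and P. Popovski, "Common-message broadcast channels with feedback in the nonasymptotic regime: Full feedback," arXiv:1706.07731, 2017.

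[11] S. Verdú and S. Shamai, "Variable-rate channel capacity," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[12] S. Jaggi, P. Sanders, P. A. Chou, M. Effros, S. Egner, K. Jain, and L. Tolhuizen, "Polynomial time algorithms for multicast network code construction," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[13] M. Gatzianas, L. Georgiadis, and L. Tassiulas, "Multiuser broadcast erasure channel with feedback: Capacity and algorithms," arXiv:1009.1254, 2010.

[14] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, vol. 56, 1960.

[15] R. B. Ash, *Information Theory*. Interscience, 1965.
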